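# Attracting Cycles in the Computation of the Rate-Distortion-Perception Function under a Jensen–Shannon Perception Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether linear stability determines the perception multipliers for which the relaxed Blahut–Arimoto iteration of Serra, Stavrou and Kountouris computes the rate-distortion-perception function (RDPF). For the Jensen–Shannon divergence and a multiplier $0<s_2\le2$, the Jacobian of the iteration in logarithmic coordinates has spectral radius below one at every point, for every finite source and finite distortion measure. Nevertheless, we construct a finite metric space with a uniform source on which the iteration, started from the uniform distribution, converges to an attracting cycle for all $s_2$ near $2$, including values below $2$. The failure survives small changes of the source, the distortion and the initialization. The result extends to every smooth $f$-divergence whose curvature $t^2f''(t)$ runs from zero to a finite limit and stays strictly between the two. The alphabet is very large, and the interval of multipliers is not explicit.

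## I. Introduction

The Blahut–Arimoto (BA) algorithm [1] computes the rate-distortion function of a discrete source by an explicit iteration that converges from every positive initialization. Blau and Michaeli [2] added a constraint on the divergence between the source and reconstruction distributions. This defines the RDPF.

For $f$-divergences, Serra, Stavrou and Kountouris [3] observed that the corresponding BA step is implicit. They made it explicit by evaluating the perception term at the current iterate, and they studied the resulting *relaxed iteration* through its Jacobian at the optimum. Their convergence theorem assumes that the approximation error vanishes along the iterates. It also confines the perception multiplier $s_2$ to an unspecified interval $[0,s_{2,\max}]$. Both qualifications remain in [4] and in the recent tutorial [5]. The Newton-based scheme of [4] and the primal-dual scheme of [6] use inner loops instead.

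Let $L=\sup_t t^2f''(t)$. Relative smoothness [7], [8] gives global convergence for $s_2\le1/L$, whereas linearization points to $s_{2,\max}=2/L$. There is some support for the larger value. For the reverse Kullback–Leibler divergence, $L=1$ and the relaxed iteration is Augustin's iteration of order $s_2$. Tsai *et al.* [9] proved its linear convergence for orders in $(1/2,1)\cup(1,3/2)$ and reported numerical convergence for orders up to $2$.

In this paper, we show that the prediction $2/L$ is wrong for a class of divergences that contains the Jensen–Shannon divergence (Assumption 1). For this class and $0<s_2\le2/L$, the iteration passes the Jacobian test at every point of every instance (Lemma 1). Yet for $s_2$ near $2/L$ it can converge to an attracting cycle, even with a uniform source, a uniform initialization and a metric distortion (Theorem 1). The proof reduces the problem to a limiting iteration with two kinds of letters (Theorem 2), for which we construct a cycle and prove its stability (Section IV). Binary sources, used in the experiments of [3], cannot exhibit this failure for $0<s_2\le2/L$ (Section V).

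For general maps, it is known that a Jacobian with spectral radius below one everywhere does not force convergence [10]. Attracting cycles occur for the heavy-ball method [11]. Recent counterexamples concern Bregman Douglas–Rachford splitting [12] and the alternating direction method of multipliers [13]. We borrow from [14] the idea of prescribing a cyclically symmetric orbit and fitting the problem to it. We know of no earlier such example for the iteration of [3].

**Notation.** Logarithms are natural. We write $\|\cdot\|$ for the maximum norm and the induced matrix norm. The *logarithmic coordinates* of a positive vector $q$ are $(\log q_y)_y$. The output marginal of a transition matrix $Q$ is $q_Q$.

## II. Preliminaries on the RDPF

An *instance* consists of a finite alphabet $\mathcal X$, a positive source distribution $p$, a distortion $d:\mathcal X^2\to[0,\infty)$ and a multiplier $s_1\ge0$. Let $D_f(p\|q)=\sum_yq_yf(p_y/q_y)$.

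**Definition 1.** (RDPF) $R(D,P)$ is the minimum of $I(p,Q)$ over all $Q$ with $\mathbb E[d]\le D$ and $D_f(p\|q_Q)\le P$.

Its points are computed by minimizing the convex Lagrangian
$$F(Q)=I(p,Q)+s_1\mathbb E[d]+s_2D_f(p\|q_Q).$$

**Assumption 1.** We have $f\in C^2(0,\infty)$ and $f(1)=0$. For some finite $L$, the curvature $\gamma(t)=t^2f''(t)$ satisfies
$$0<\gamma(t)<L,\qquad \lim_{t\to0}\gamma(t)=0,\qquad\lim_{t\to\infty}\gamma(t)=L.$$

The Jensen–Shannon divergence, normalized as in [4], has $f(t)=t\log\frac{2t}{1+t}+\log\frac2{1+t}$. Then $\gamma(t)=t/(1+t)$, so Assumption 1 holds with $L=1$.

Put $g(t)=f(t)-tf'(t)$, $A_{xy}=e^{-s_1d(x,y)}$ and $w_y(u)=ue^{-s_2g(p_y/u)}$. Since $tg'(t)=-\gamma(t)$,
$$\frac{d\log w_y(u)}{d\log u}=1-s_2\gamma(p_y/u).\tag{1}$$

**Definition 2.** (Relaxed iteration) Let
$$Q[q](y|x)=\frac{A_{xy}w_y(q_y)}{\sum_{y'}A_{xy'}w_{y'}(q_{y'})},\qquad S[q]_y=\sum_xp_xQ[q](y|x).\tag{2}$$
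The relaxed iteration is $Q^{(n+1)}=Q[q^{(n)}]$, $q^{(n+1)}=S[q^{(n)}]$.

This is the scheme of [3, Theorem 3] with the auxiliary distribution $v[q]=q$ analyzed there. The algorithm of [3] stops when
$$\omega[q]=\log\max_yc_y-\sum_yS[q]_y\log c_y,\qquad c_y=S[q]_y/q_y,$$
falls below a tolerance. For a probability vector $q$, this quantity is positive unless $S[q]=q$.

We regard $S$ as a map of the positive orthant. It is defined for any nonnegative $A$ without a zero row or column, and rescaling the rows of $A$ does not change it. Multiplying $p$ and $q$ by a constant multiplies $S[q]$ by that constant, so $p$ need not be normalized.

**Definition 3.** (Attracting cycle) An attracting cycle of a $C^1$ map is a periodic orbit, other than a fixed point, whose return map has a Jacobian of spectral radius below one.

In a suitable norm, the return map contracts a small ball into itself. This gives the standard property of *persistence*. If an orbit converges to an attracting cycle, the same is true after a small change of the initial point and a change of the map that is $C^1$-small on compact sets.

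## III. Main Results

We begin with what linearization says.

**Lemma 1.** (Linear stability) Let Assumption 1 hold and let $s_2>0$.

1. For every instance, $S$ has exactly one fixed point $q^*$, and $q^*$ is the output marginal of every minimizer of $F$.
2. If $s_2\le2/L$, the Jacobian of $S$ in logarithmic coordinates has spectral radius below one at every point. In particular, $q^*$ attracts nearby points exponentially fast.
3. If $s_2>2/L$, the Jacobian at $q^*$ has an eigenvalue below $-1$ for some instance.

*Proof.* 1) The derivative of $uf(p_y/u)$ is $g(p_y/u)$. It is strictly increasing in $u$ and tends to $-\infty$ as $u\to0$. If a minimizer left a letter unused, mixing in the constant channel to that letter would lower $F$. Hence the optimal marginal is positive, and it is unique by strict convexity. For positive $q=q_Q$,
$$\frac{\partial F}{\partial Q(y|x)}=p_x\log\frac{Q(y|x)}{A_{xy}w_y(q_y)}.$$
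Thus $Q$ is optimal if and only if $Q=Q[q]$.

2) Differentiating (2) gives the Jacobian $(I-M)(I-\Gamma)$, where
$$\Gamma=\operatorname{diag}\big(s_2\gamma(p_y/q_y)\big),\qquad M_{yy'}=\frac1{S[q]_y}\sum_xp_xQ[q](y|x)\,Q[q](y'|x).$$
At $q^*$, this is the factorization found in [3]. In the inner product with weights $S[q]$, the matrix $M$ is self-adjoint, and $0\preceq M\preceq I$ by Jensen's inequality. The diagonal entries of $I-\Gamma$ lie in $(-1,1)$. The product therefore has norm below one in this inner product.

3) Choose $t$ with $s_2\gamma(t)>2$ and a small $u>0$. Let $p=(tu,tu,1-2tu)$, $q=(u,u,1-2u)$ and $A_{xy}\propto q_y/w_y(q_y)$. Then $q$ is fixed, and $(1,-1,0)$ is an eigenvector with eigenvalue $1-s_2\gamma(t)$. ∎

The next theorem is our main result.

**Theorem 1.** (Attracting cycles) Let Assumption 1 hold. There exist a finite metric space $(\mathcal X,d)$ and $\delta_0>0$ with the following property. Let $p$ and $q^{(0)}$ be uniform, let $s_1=1$, and let $|s_2-2/L|<\delta_0$. Then $q^{(n)}$ converges to an attracting cycle, and
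$$\inf_{n\ge1}F(Q^{(n)})>\min F,\qquad\inf_{n\ge0}\omega[q^{(n)}]>0.\tag{3}$$
For each such $s_2$, these conclusions persist under small perturbations of $p$, $d$, $s_1$ and $q^{(0)}$.

By (3), the algorithm of [3] never terminates on this instance if its tolerance is small enough.

**Corollary 1.** Under Assumption 1, let $s_{2,\max}$ be the supremum of all $\bar s$ such that $F(Q^{(n)})\to\min F$ for every $s_2\le\bar s$, every instance and every positive initialization. Then $s_{2,\max}<2/L$. For the Jensen–Shannon divergence, $s_{2,\max}<2$.

**Remark 1.** (On Corollary 1) We do not determine $s_{2,\max}$. Known theory gives $s_{2,\max}\ge1/L$. Indeed, (2) is mirror descent on $F$ with unit step and kernel $\varphi(Q)=\sum_{x,y}p_xQ(y|x)\log Q(y|x)$. Such an iteration converges in value when $F$ and $\varphi-F$ are convex [7], [8], and $\varphi-F$ is convex when $s_2L\le1$. Theorem 1 does not contradict the conditional statement of [3, Theorem 3]. It shows that linear stability does not imply the hypothesis of that theorem.

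At $s_2=2/L$, the slope (1) is close to $+1$ when $q_y\gg p_y$ and close to $-1$ when $q_y\ll p_y$. This suggests the following limiting iteration, which we analyze in Section IV.

**Theorem 2.** (Limiting iteration) There exist finite sets $U$ and $V$, masses $\mu_x>0$, signs $\sigma_y\in\{+1,-1\}$ and a nonnegative matrix $K$ without a zero row or column such that
$$\Psi[q]_y=\sum_{x\in U}\mu_x\frac{K_{xy}q_y^{\sigma_y}}{\sum_{y'\in V}K_{xy'}q_{y'}^{\sigma_{y'}}},\qquad y\in V,\tag{4}$$
has an attracting cycle.

*Proof of Theorem 1.* Fix $s_2=2/L$, and let $\bar q$ be a point of the cycle in Theorem 2.

*Step 1: realizing the signs and the initialization.* Let $\chi(t)=te^{s_2(g(t)-g(1))}$. Its logarithmic slope $1-s_2\gamma(t)$ tends to $1$ as $t\to0$ and to $-1$ as $t\to\infty$. Hence $\chi$ vanishes at both ends. For small $\epsilon>0$, choose $t_{+1}<1<t_{-1}$ with $\chi(t_{\pm1})=\epsilon$. Then $t_{+1}\to0$ and $t_{-1}\to\infty$ as $\epsilon\to0$. For $y\in V$, put
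$$p_y=t_{\sigma_y}\bar q_y,\qquad B_{xy}=K_{xy}\,\bar q_y^{\sigma_y}/w_y(\bar q_y).$$
Let $\Psi_\epsilon$ be (4) with $B_{xy}w_y(q_y)$ in place of $K_{xy}q_y^{\sigma_y}$. By (1), $\Psi_\epsilon\to\Psi$ in $C^1$ on compact sets.

Moreover, $B_{xy}w_y(p_y)=\epsilon K_{xy}\bar q_y^{\sigma_y}$. The common factor $\epsilon$ cancels, so $\Psi_\epsilon[p]=\Psi[\bar q]$. This point lies on the cycle of $\Psi$ and does not depend on $\epsilon$. By persistence, we can fix $\epsilon$ so that the $\Psi_\epsilon$-orbit of $(p_y)_{y\in V}$ converges to an attracting cycle.

*Step 2: one alphabet and a symmetric matrix.* Take the disjoint union $U\cup V\cup\{\bullet,\circ\}$. Extend $p$ by $p_x=\mu_x$ on $U$ and $p_\bullet=p_\circ=1$. For large $\rho$, define a positive symmetric matrix by
$$A_{xy}=B_{xy}+\rho^{-2},\quad A_{y\circ}=\rho,\quad A_{\circ\circ}=\rho^2,\quad A_{x\bullet}=A_{\bullet\bullet}=\rho^{-1}\qquad(x\in U,\ y\in V).$$
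All entries not determined by symmetry equal $\rho^{-2}$.

Divide the rows in $U$, $V$, $\{\circ\}$ and $\{\bullet\}$ by $1$, $\rho$, $\rho^2$ and $\rho^{-1}$, respectively. As $\rho\to\infty$, the map $S$ converges in $C^1$ on compact sets to a product of three maps:

- $\Psi_\epsilon$ on the coordinates $V$;
- a constant map on the coordinate $\circ$;
- the map $q\mapsto\big(w_x(q_x)/\sum_{x'}w_{x'}(q_{x'})\big)_x$ on the coordinates $U\cup\{\bullet\}$.

The third map sends every multiple of $p$, restricted to these coordinates, to the same multiple. That point is fixed, and it is linearly stable by the argument of Lemma 1, part 2. So the orbit of $p$ under the product converges to an attracting cycle. By persistence, the same holds for some finite $\rho$. It still holds after we normalize $p$ and perturb it, together with the initial point, to have rational entries.

*Step 3: a uniform source and a metric.* Multiply $A$ by a small constant so that all $-\log A_{xy}$ lie in an interval $[d_0,2d_0]$ with $d_0>0$. Let $N$ be a large common denominator of $p$. Replace each letter $x$ by a class of $Np_x$ points, each of source probability $1/N$. Give distinct points in classes $x$ and $y$ the distance $-\log A_{xy}$, and give each point distance zero from itself. This is a metric.

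For vectors that are constant on classes, the class totals follow the iteration of Step 2, with $A_{xx}$ replaced by $A_{xx}+(1-A_{xx})/(Np_x)$. The uniform vector has class totals $p$. For large $N$, its orbit therefore converges to a cycle that is attracting among class-constant vectors.

At a class-constant point, the Jacobian commutes with permutations within classes. Its diagonal blocks are thus combinations of the identity and the all-ones matrix, and its other blocks are constant. Hence it acts as a scalar on the zero-sum vectors supported on any one class. By Lemma 1, that scalar has modulus below one. The cycle is therefore attracting in the full space.

Persistence now gives $\delta_0$ and the claim on perturbations. Finally, the orbit and the cycle together form a compact set, none of whose points is mapped to a fixed point. By Lemma 1, the continuous functions $F(Q[q])-\min F$ and $\omega[q]$ are positive on this set. This proves (3). ∎

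## IV. Analysis of the Limiting Iteration

In this section, we prove Theorem 2. We build an approximate cycle with an exponentially small defect, and then show that its linearization amplifies errors only polynomially. The following shadowing lemma, of a standard type, shows that this suffices. Let $\psi$ denote $\Psi$ in logarithmic coordinates.

**Lemma 2.** (Shadowing) Let $\ell_n$ and $J_n$ be $T$-periodic sequences of vectors and matrices with
$$\|\psi(\ell_{n-1})-\ell_n\|\le\delta,\qquad\|\psi'(\ell_{n-1})-J_n\|\le\delta.$$
Let $\Lambda\ge1$. Suppose that every solution of
$$\xi(n)=J_n\xi(n-1)+\eta(n),\qquad\xi(n)=\eta(n)=0\ \text{ for }n<0,\tag{5}$$
with $\sup_n\|\eta(n)\|\le1$ satisfies $\sup_n\|\xi(n)\|\le\Lambda$. If $20\Lambda^2\delta\le1$, then $\psi$ has a $T$-periodic orbit within $2\Lambda\delta$ of $(\ell_n)$, on which the Jacobian of $\psi^T$ has spectral radius below one.

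*Proof.* The gradient of a log-sum-exp function is a probability vector, and its Hessian is a covariance. Each coordinate of $\psi$ is $\sigma_y\ell_y$ plus two nested functions of this kind. Hence $\|\psi'\|\le2$ and $\psi'$ is $2$-Lipschitz.

Let $\ell'_n=\psi^n(\ell_0)$ and $\xi(n)=\ell'_n-\ell_n$. If $\|\xi(n-1)\|\le2\Lambda\delta$, then (5) holds at step $n$ with
$$\|\eta(n)\|\le\delta+2\Lambda\delta^2+4\Lambda^2\delta^2\le2\delta.$$
By induction, $\|\xi(n)\|\le2\Lambda\delta$ for all $n$.

Let $J'_n$ be any average of values of $\psi'$ within distance $2\Lambda\delta$ of $\ell_{n-1}$. Then $\|J'_n-J_n\|\le5\Lambda\delta\le1/(4\Lambda)$. Suppose $\zeta_n=J'_n\zeta_{n-1}$, and put $\tilde\zeta_n=(1+1/(4\Lambda))^n\zeta_n$. This sequence solves (5) with $\eta(0)=\zeta_0$ and $\|\eta(n)\|\le\|\tilde\zeta_{n-1}\|/\Lambda$ for $n\ge1$. By induction, $\|\tilde\zeta_n\|\le\Lambda\|\zeta_0\|$, so $\zeta_n$ decays exponentially.

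Taking $\zeta_n=\ell'_{n+T}-\ell'_n$ shows that $\ell'_n$ converges to a $T$-periodic orbit. Taking for $J'_n$ the Jacobians along that orbit gives the bound on the spectral radius. ∎

### A. Construction

Fix $r=10^3$, $C=10^4$, $m=30C+1$ and $h=m+61$. For a large integer $k$, put
$$T=2k^2+1,\qquad H=(6m+27)k,\qquad G=100H.$$
All implied constants are independent of $k$. A quantity is *negligible* if it is $O(e^{-ck})$ for a constant $c>0$. We write $u\simeq u'$ if $u/u'-1$ is negligible. A sum of polynomially many uniformly negligible terms is negligible.

**The profile.** The reciprocal of each denominator in (4), with one exception, will follow a shift of a $T$-periodic sequence $a_\phi$. We call $\phi$ the *phase*.

| Phase $\phi$ | Name | $a_\phi$ |
|---|---|---|
| $0$ | peak | $e^G$ |
| $1,\dots,m$ | stairs | $e^{(33+6(m-\phi))k}$ |
| $m+2i-1$, $1\le i\le30$ | valleys | $e^{(31-i)k}$ |
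| $m+2i$, $1\le i\le30$ | teeth | $re^{(31-i)k}$ |
| $h,h+1,h+2$ | ledge | $1$ |
| $h+3,\dots,T-3$ | floor | given by (6) |
| $T-2,\ T-1$ | exit | $a_{T-3},\ a_{T-3}/8$ |

On the floor, start from $\alpha_{h+2}=1$ and $\beta_{h+1}=\beta_{h+2}=9$, and set
$$\frac1{a_\phi}=\alpha_{\phi-1}+\frac{\beta_{\phi-2}}{a_{\phi-1}},\qquad\alpha_\phi=\alpha_{\phi-1}a_\phi,\qquad\beta_\phi=\beta_{\phi-2}\frac{a_\phi}{a_{\phi-1}}.\tag{6}$$
Then $\alpha_\phi+\beta_\phi=1$, and $\beta_\phi\beta_{\phi-1}/a_\phi$ keeps the value $81$. Thus $a_{h+3}=1/10$, and $a_\phi\le1/81$ on the rest of the floor. Consequently, on the floor,
$$\alpha_\phi\le10^{h+2-\phi},\qquad\beta_\phi\ge0.9,\qquad0.01\le a_\phi\le0.1.\tag{7}$$
Away from the peak, $10^{-3}\le a_\phi\le e^H$.

**The cells.** A *cell* consists of a sign $\sigma$, a constant $\lambda>0$ and positive $T$-periodic sequences $b_j$ and $u_j$ with
$$u_j=\lambda b_ju_{j-1}^\sigma.\tag{8}$$
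Here $b_j$ is a sum of *links* $\kappa a_{j+i}$ and a *pulse* $\pi_j\ge0$. We call $j$ the *local time* and $u_j$ the *mass*. Cells with $\sigma=+1$ are *integrators*, and cells with $\sigma=-1$ are *alternators*.

The plan is as follows. Each stair fills one integrator. The integrators then occupy the valleys and the ledge. The rise from a valley to its tooth fills an alternator. The alternators occupy the floor and the exit, and the long floor gives the integrators time to empty. The pulses control the idle cells and are supplied by the peaks.

*Integrators.* There is one integrator for each stair $\tau$. Assign $C$ of the stairs $\tau<m$ to each valley $v$, and put $\kappa'=1/(Ca_v)$ for them. For the *last integrator*, $\tau=m$, put $v=h$ and $\kappa'=1$. Define
$$b_j=\frac{e^{-k}}{a_{\tau+1}}a_{j+\tau}+\kappa'a_{j+v-1}+\pi_j,\qquad
\pi_j=\begin{cases}e^{-k/2},&0\le j<T/2,\\ \bar\pi,&T/2<j<T-h,\\ e^{G/2},&T-h\le j<T.\end{cases}\tag{9}$$
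If $\bar\pi=1$, then $b_j\le1/9$ for $4\le j<T/2$ and $b_j\le10/9$ for $T/2<j<T-h$. The remaining $O(1)$ values of $\log b_j$ are $O(k)$, so $\sum_j\log b_j<0$. If $\bar\pi=e^{G/2}$, the sum is positive. Choose $\bar\pi$ between these values so that $\prod_jb_j=1$. Then (8) has a periodic solution with $\lambda=1$ and $u_0=1$.

*Alternators.* There is one alternator for each valley $v$. Split them into three groups of ten, with parameters $\theta=h+1$, $h+2$ and $T-4$, respectively. For the first two groups, let $\theta'\in\{T-4,T-3\}$ have the parity of $\theta$. For the third, let $\theta'=T$. On the period $\theta-1\le j\le T+\theta-2$, define
$$b_j=a_j+8a_{j+1}\mathbf 1_{\{\text{third group}\}}+\frac{e^{k/2}}{a_v}a_{j-\theta+v+1}+\pi_j,\qquad
\pi_j=\begin{cases}0,&j\le\theta',\\ e^{0.9G},&j-\theta'>0\text{ odd},\\ e^{2H},&j-\theta'>0\text{ even}.\end{cases}\tag{10}$$
Since $T$ is odd, the final pulse, at $j\equiv\theta-2\pmod T$, equals $e^{0.9G}$. For the same reason, (8) has a unique positive periodic solution, which is proportional to $\sqrt\lambda$. Choose $\lambda$ so that $u_\theta=0.9$. Note that
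$$u_j=u_{j-2}\,b_j/b_{j-1}.\tag{11}$$

**The matrix.** The set $U$ contains two *rings* of *nodes* $(c,x)\in\{1,2\}\times\mathbb Z_T$, each with $\mu=1$. At step $n$, node $(c,x)$ has phase $n+x$.

For every ring $c$, cell and offset $o\in\mathbb Z_T$, the set $V$ contains one *letter* $y$ with the sign of that cell. At step $n$, its local time is $n+o$ and its nominal mass is $q_y(n)=u_{n+o}$. From now on, a *group* means ten alternator letters with the same $c$, $o$ and $\theta$. Starting from $K=0$:

- each link $\kappa a_{j+i}$ adds $\lambda\kappa$ to $K_{(c,o+i),y}$;
- each pulse $\pi_j$ adds $\lambda\pi_je^{-G}$ to $K_{(1,o-j),y}$, except that the final pulse of an alternator uses ring $2$.

Finally, add a source $\star$ with $\mu_\star=e^k$, and a letter $\star$ with sign $+1$ and nominal mass $e^k$. Put $K_{\star\star}=1$ and $K_{(c,x),\star}=\nu_ce^{-k-G}$, where $\nu_1=0.75$ and $\nu_2=0.696$.

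### B. The approximate cycle

At step $n$, the *flow* from a node $x$ of phase $\phi$ to a letter $y$ is $a_\phi K_{xy}q_y(n-1)^{\sigma_y}$. The source $\star$ sends $e^k$ to the letter $\star$. We say that a letter *draws* from the sources in proportion to these flows.

**Lemma 3.** (Flows) The total flow into each letter $y$ is $\simeq q_y(n)$. Up to negligible errors, the flows out of a node are as follows, and they sum to one.

| Phase | Flows |
|---|---|
| peak | $1/4$ to a third group and $\nu_c$ to $\star$; on ring $2$, also $0.054$ in total to the alternators at local time $\theta-2$ |
| stair | $1$ to its integrator |
| valley | $1/C$ to each of its $C$ integrators |
| tooth | $0.1/C$ to each of these integrators and $0.9$ to its alternator |
| ledge | $1$ to a last integrator |
| floor, $\phi<T/2$ | $\alpha_\phi$ to that integrator and $\beta_\phi$ to the first or second group with $\theta\equiv\phi\pmod2$ |
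| floor, $\phi>T/2$ | $1$ to that group |
| exit | $1$ to the third group at local time $T-2$ |

A group shares its flow equally. Up to negligible fractions, the letters draw as follows.

1. The letter $\star$ draws from the source $\star$.
2. Whenever another letter appears in the table, it draws in proportion to the flows listed there.
3. At all other times, an integrator draws only from nodes that are not on a stair.
4. An alternator draws from its valley at local time $\theta-1$. For $\theta<j\le\theta'$, the first two groups draw from the node of phase $j$ on their ring. The third group draws from phases $T-3$ and $T-2$ in the ratio $1:8$ at $j=T-3$, and from the peak of its ring at $j=T-1$.
5. At all other times, an alternator draws from peaks. In total, it draws from the peak of ring $2$ at most four times per period.

*Proof.* The entry of $K$ created by a pulse contributes exactly $\pi_j$ to $b_j$ when its node is at the peak. At any given time, the off-peak contributions of these entries total at most $Te^{-9H}$. Since $b_j\ge e^{-k/2}$, equation (8) shows that the flow into a letter is $\simeq u_j$, divided according to the terms of (9) or (10). The claims on $\star$ are immediate. It remains to find the masses and the dominant terms.

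*Integrators.* At $j=0$, the first link dominates. For $\tau<m$ it equals $e^{5k}$, against at most $e^{3k}$ for the second link. For $\tau=m$ it equals $e^{2k}$, against $re^k$. For $1\le j<T-h$, the first link is at most $re^{-k}$, which is negligible relative to the pulse.

For $\tau<m$, this gives $b_1\simeq1/C$, $b_2\simeq0.1$ and $b_j\simeq e^{-k/2}$ for $3\le j<T/2$. Thus $u_1\simeq1/C$, $u_2\simeq0.1/C$, and the later masses in this range are negligible. For $\tau=m$, we have $b_j\simeq a_{j+h-1}$ for $1\le j<T/2$. This gives mass $\simeq1$ on the ledge and $\simeq\alpha_\phi$ on the floor. By (7), $\alpha_\phi$ is negligible for $\phi>T/2$.

For $T/2<j<T$, we have $b_j\ge1$. Hence $u_j\le u_{T-1}=1/b_0$, which is negligible. The second link reaches the stairs only when $j\ge T-h$. In that range, the pulse dominates every link that is not at its peak. This proves item 3.

*Alternators.* We have $b_{\theta-2}\simeq e^{0.9G}$, $b_{\theta-1}\simeq e^{k/2}$ and $b_\theta\simeq re^{k/2}$. By (11), $u_{\theta-2}\simeq0.9/r$. At each step, sixty alternators are at this local time, and their total mass is $\simeq0.054$.

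For $\theta<j\le\theta'$, the link indexed by $v$ is at most $re^{-k/2}$. For the first two groups, $b_j\simeq a_j$ in this range. So (6) and (11) give $u_j\simeq\beta_j/10$ when $j\equiv\theta\pmod2$. For the third group,
$$b_{T-3}\simeq9a_{T-3},\quad b_{T-2}\simeq2a_{T-3},\quad b_{T-1}\simeq8e^G,\quad b_T\simeq e^G.$$
Hence this group has total mass $\simeq2$ at $T-2$, drawn equally from the two exit phases. At $T$, its total mass is $\simeq1/4$.

We now show that all other masses are negligible. Consider $\theta'<j\le T+\theta-2$. If $j-\theta'$ is odd, then $b_j\ge e^{0.9G}$. If it is even, then $b_j\le2e^{2H}$, unless a link is at its peak, in which case $b_j\le3e^G$. In this range, a link is at its peak only at $j=T+\theta-v-1$ and, for the first two groups, at $j=T$. Neither time equals $\theta'+2$ or $T+\theta-3$.

Apply (11) forward from $\theta'$ and backward from $T+\theta-2$. In each direction, every factor is at most $2e^{-0.88G}$, with at most two exceptions that are at most $3e^{0.1G}$. The first factor is not an exception. Therefore $u_j\le e^{-G/2}$ for $\theta'<j<T+\theta-2$.

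It follows that $\lambda=u_{\theta-2}u_{\theta-3}/b_{\theta-2}\le e^{-1.4G}$. For the remaining times $j=\theta-1,\theta+1,\dots,\theta'-1$, the mass $u_{j-1}$ is bounded below and $b_j\le9e^G$. So $u_j=\lambda b_j/u_{j-1}$ is negligible.

Finally, every nonzero pulse dominates all links that are not at their peak. The peak of ring $2$ enters only through the final pulse and through at most three links, once each. This proves items 4 and 5. ∎

Let $\ell_n=\log q(n)$. By Lemma 3, the denominator of (4) at a node of phase $\phi$ is $\simeq1/a_\phi$. Hence $\|\psi(\ell_{n-1})-\ell_n\|$ is negligible.

### C. Stability

The Jacobian of $\psi$ maps $\xi$ to $(\sigma_y\xi_y-\bar z_y)_y$. Here $z_x$ is the average of $\sigma_{y'}\xi_{y'}$ in the proportions in which $x$ sends its mass. The number $\bar z_y$ is the average of $z_x$ in the proportions in which $y$ draws.

Define $J_n$ by the same formula, using the exact proportions listed in Lemma 3. Where the lemma names only a set of nodes, restrict the true proportions to that set and renormalize. Then $\|\psi'(\ell_{n-1})-J_n\|$ is negligible, and (5) reads
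$$\xi_y(n)=\sigma_y\xi_y(n-1)-\bar z_y(n)+\eta_y(n).\tag{12}$$
We call $\xi_y$ and $z_x$ the *errors* of the letter and of the node.

**Lemma 4.** (Polynomial gain) The hypothesis of Lemma 2 on (5) holds with $\Lambda=O(T^3)$.

*Proof.* Take all suprema over the steps up to an arbitrary finite horizon, so that they are finite.

We repeatedly use conservation of mass. Suppose that, at some step, a set of letters draws only from a set of sources, and these sources send only to those letters. Averaging (12) with the masses as weights cancels the first two terms on the right. The weighted mean error of those letters is then at most $1$ in modulus. This applies to:

- the letter $\star$, at every step;
- an integrator on its stair or on the ledge;
- the letters served by one floor node;
- a third group at local time $T-2$.

Let $X$ be the supremum of $|\xi_y|$ over alternators at local times $\theta-3$ and $\theta-1$. Let $Y_c$ be the supremum of $|z_x|$ at the peak of ring $c$.

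*Peaks.* A third group on ring $c$ has mean error at most $1$ at local time $T-2$, and hence at most $2+Y_c$ at $T-1$. The first row of the flow table gives
$$Y_1\le\tfrac14(2+Y_1)+\tfrac34,\qquad Y_2\le\tfrac14(2+Y_2)+\tfrac34+0.054X.$$
Thus $Y_1\le2$ and $Y_2\le2+0.072X$.

*Valleys and teeth.* Integrators leave their stairs with error at most $1$. So a valley node has error at most $1$, and its integrators leave it with error at most $3$. Ledge nodes also have error at most $1$. At a tooth, the alternator receives $0.9$ of the flow, so (12) cancels that fraction of its incoming error. At local time $\theta$, therefore,
$$|\xi_y|\le0.1X+2.\tag{13}$$
The tooth node has error at most $X+1$.

*Alternators.* Each group has mean error at most $1$ at a later local time $\theta''$. This time is $\theta'$ for the first two groups and $T-2$ for the third. For $\theta<j\le\theta''$, all members of the group have the same $\bar z_y$. Their deviations from the mean thus grow in modulus by at most $2$ per step. By (13), each member has error at most $0.2X+O(T)$ at $\theta''$.

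From then until $T+\theta-1$, a member draws only from peaks and, at the last step, from a valley. It draws from the peak of ring $2$ at most four times. Hence
$$X\le0.2X+4Y_2+O(T)\le0.488X+O(T),$$
so $X=O(T)$. The errors of peak and tooth nodes are then $O(T)$ as well.

*Floor.* Follow one node along the floor, and let $z_\phi$ be its error at phase $\phi$. Let $\hat\alpha_\phi$ be the error of its last integrator at that step. Let $\hat\beta_\phi$ be the mean error, at local time $\phi$, of its first or second group, whichever has $\theta\equiv\phi\pmod2$. Two applications of (12) give
$$\hat\beta_\phi=\hat\beta_{\phi-2}+z_{\phi-1}-z_\phi+O(1).$$
The initial values $\hat\beta_{h+1}$, $\hat\beta_{h+2}$ and $z_{h+2}$ are $O(T)$. Summing, we obtain
$$\hat\beta_\phi+\hat\beta_{\phi-1}+z_\phi=O(T).\tag{14}$$
For $\phi<T/2$, we also have $\hat\alpha_\phi=\hat\alpha_{\phi-1}-z_\phi+O(1)$. Put $\Delta_\phi=\hat\alpha_\phi-\hat\beta_\phi$. Then (14) gives
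$$\Delta_\phi=\hat\alpha_{\phi-1}+\hat\beta_{\phi-1}+O(T).$$
Conservation of mass gives $\hat\alpha_\phi=\beta_\phi\Delta_\phi+O(1)$ and $\hat\beta_\phi=-\alpha_\phi\Delta_\phi+O(1)$. Thus $\Delta_{h+3}=O(T)$ and $|\Delta_\phi|\le|\Delta_{\phi-1}|+O(T)$ afterward. It follows that $\hat\beta_\phi=O(T^2)$ for $\phi<T/2$. For $\phi>T/2$, conservation of mass gives $|\hat\beta_\phi|\le1$. By (14), $z_\phi=O(T^2)$ on the whole floor.

*Exit.* Both exit nodes of a ring have error equal to minus the mean error of a third group at local time $T-3$. Let $E$ be the supremum of the modulus of this error. By (12), (13) and item 4 of Lemma 3, $E\le\frac89E+O(T^2)$. Hence $E=O(T^2)$.

All nodes off the stairs therefore have error $O(T^2)$. Each integrator or alternator has error $O(T)$ once per period, on its stair or tooth, and draws from no stair in between. Summing (12) over at most $T$ steps gives $|\xi_y|=O(T^3)$. ∎

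*Proof of Theorem 2.* By Lemmas 3 and 4, Lemma 2 applies for large $k$, with $\delta$ negligible and $\Lambda=O(k^6)$. The resulting periodic orbit is negligibly far from $(\ell_n)$. Since $u_0/u_{T-1}\ge e^{2k}$ for every integrator, this orbit is not a fixed point. ∎

## V. Examples

The construction is far too large to simulate, and we have not estimated $\delta_0$ or the gaps in (3). We close with two examples on the scope of Theorem 1.

**Example 1.** (Skew divergences) Let $0<\alpha<1$ and $\bar p=\alpha p+(1-\alpha)q$. The skew Jensen–Shannon divergence $\alpha D_{KL}(p\|\bar p)+(1-\alpha)D_{KL}(q\|\bar p)$ has
$$\gamma(t)=\frac{\alpha(1-\alpha)t}{\alpha t+1-\alpha},\qquad L=1-\alpha.$$
The divergence $D_{KL}(q\|\bar p)$ has $\gamma(t)=\big(\alpha t/(\alpha t+1-\alpha)\big)^2$ and $L=1$. Both satisfy Assumption 1, so both admit attracting cycles below their linear stability threshold.

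**Example 2.** (Binary sources) Let Assumption 1 hold, let $|\mathcal X|=2$, and let $0<s_2\le2/L$. Parametrize the simplex by $\log(q_1/q_2)$. By the proof of Lemma 1, the derivative of the iteration in this coordinate is
$$(1-\varrho)\big(q_2(1-\Gamma_{11})+q_1(1-\Gamma_{22})\big),$$
where $1$ and $\varrho\in[0,1]$ are the eigenvalues of $M$. Its modulus is below one. The iteration therefore contracts every compact interval centered at the fixed point, and it converges from every positive initialization. Experiments with binary sources in this range of multipliers cannot reveal the failure in Theorem 1.
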